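# How many observable transverse outputs does a compact target set need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth single-input system with $p$ measured outputs and a compact, connected, controlled invariant target set of dimension $m$. Suppose that Nielsen's regularity and rank conditions for transverse feedback linearization with partial information hold at every point of the set, and that the output map, restricted to the set, has connected fibres. The local solutions need not combine into a global one, and we ask how many functions of the measurements are required instead. We prove that $\min\{m+1,p\}$ functions suffice and that this is sharp. For outputs that are injective on the target set, we express the exact worst case through two topological invariants of the set. It is $m+1$ for a torus, $m$ for a sphere of odd dimension $m\ge3$, and $1$ for a sphere of even dimension. Under the standing hypotheses we also determine the target manifolds for which local solvability always implies global solvability.

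## 1 Introduction

Transverse feedback linearization reduces the stabilization of a set to the stabilization of an output. One looks for a function, called a transverse output, that has a well-defined relative degree and whose zero dynamics manifold is the set. The method is due to Banaszuk and Hauser [1] for periodic orbits and was extended by Nielsen and Maggiore [11], [12]. D'Souza and Nielsen [5] later gave an algorithm for the local problem. In these papers the function may depend on the whole state.

Nielsen [10] requires the transverse output to be *observable*, that is, a function of given measurements. Under a regularity hypothesis he characterizes its existence near a point of the target set. He also states a sufficient condition for its existence near the whole set, when the set is a product of a torus and a Euclidean space. Section 2 shows that this condition is not sufficient.

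If no single function of the measurements works, one can use several, each on its own region of the measurement space. This paper asks how many are needed, and how the answer depends on the target set.

It is classical that foliations obstruct global feedback linearization [2], [4]. Counting local solutions goes back to the genus of Schwarz [13], which Farber [6] applied to motion planning. Our upper bound is modeled on the theorem of Singhof and Vogt [14] that the tangential category of a foliation is at most its dimension plus one. We give a separate proof, because we need smooth first integrals and because the image of the target set under the output map need not be a manifold. We know of no earlier count of transverse outputs.

### 1.1 Contributions

The following results hold for compact connected target sets, under the local hypotheses of [10] and the connected fibre condition (Assumptions 1 and 2).

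1) Theorem 5.1 gives a sharp bound on the number of observable transverse outputs needed.

2) Theorem 5.2 finds the exact worst case for each target manifold, when the output is injective on the target or the first Betti number of the target vanishes. The worst case occurs for a plant that is globally linearizable with full information and that lacks only one measurement.

3) Corollary 6.1 shows that local solvability implies global solvability, for all systems with a given target manifold, exactly when that manifold has zero first Betti number and no foliation of intermediate dimension.

## 2 Motivating example

Let $\sigma=x_1^2+x_2^2-1$ and consider

$$
\dot x=\begin{bmatrix}-x_2+x_1x_3\\ x_1+x_2x_3\\ 0\end{bmatrix}+\begin{bmatrix}-x_2+x_1\sigma\\ x_1+x_2\sigma\\ 1\end{bmatrix}u,\qquad y=(x_1,x_2).
$$

The target is the circle $\Gamma^\star=\{\sigma=x_3=0\}$. With the polar angle $\theta$ and $s=\sigma/(1+\sigma)$, the equations become

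$$
\dot\theta=1+u,\qquad \dot s=2(1-s)x_3+2su,\qquad \dot x_3=u .
$$

The function $se^{-2x_3}$ vanishes on $\Gamma^\star$ and has relative degree $2$ at all its points. It solves the global problem, but it uses the unmeasured state $x_3$. Each branch of $se^{-2\theta}$ also has relative degree $2$, and it is observable. Two branches cover the circle.

No single observable function works. Such a function $\tilde\lambda(\theta,s)$ would satisfy $\partial_\theta\tilde\lambda+2s\,\partial_s\tilde\lambda=0$. Then $\mu(\theta)=\partial_s\tilde\lambda(\theta,0)$ would be a nonvanishing periodic solution of $\mu'=-2\mu$. Exactly two functions are therefore needed.

In the notation of Section 4, $\mathscr G_0=\operatorname{span}\{g\}$ and $\mathscr G_0+\mathscr W=\operatorname{span}\{\partial_{x_3},\partial_\theta+2s\partial_s\}$ are nonsingular and involutive near $\Gamma^\star$. The example satisfies the hypotheses of [10, Proposition 6.1] and violates its conclusion. Here we read the symbol $\oplus$ in the dimension condition of that proposition as an ordinary sum, as the examples in [10] do. The proof in [10] shows that $\mathrm d\lambda$ annihilates $\mathscr W$ at points of $\Gamma^\star$, whereas observability requires this on a neighbourhood.

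## 3 Preliminaries

### 3.1 Notation

Smooth means $C^\infty$, and all foliations are smooth and nonsingular. A closed manifold is compact and has no boundary. Its first Betti number is $b_1$. We write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, and $B^m$ for an open ball. A first integral of a distribution is a function whose differential annihilates it.

A closed manifold is *stably parallelizable* if and only if it embeds in some Euclidean space with trivial normal bundle. Such manifolds are orientable. We use the basic facts about foliations in [3].

### 3.2 Two invariants of a manifold

Let $M$ be a closed connected manifold of dimension $m\ge1$. Let $\mathsf G$ be the discrete group of germs of smooth orientation-preserving diffeomorphisms of $(\mathbb R,0)$.

The *genus* $\operatorname{gen}(\rho)$ of a homomorphism $\rho:\pi_1(M)\to\mathsf G$ is the least number of open sets covering $M$ such that $\rho$ is trivial on every loop contained in one of them. Equivalently, the principal $\mathsf G$-covering with monodromy $\rho$ has a section over each of the sets. One has $\operatorname{gen}(\rho)\le m+1$ [13].

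**Definition 3.1.** Let $\operatorname{hol}(M)=\max_\rho\operatorname{gen}(\rho)$. Let $\operatorname{fol}(M)$ be the largest $\ell\in\{0,\dots,m-1\}$ such that $M$ has a foliation with $\ell$-dimensional leaves.

**Theorem 3.2 (Thurston [15], [16]).**

(i) Every nontrivial finitely generated subgroup of $\mathsf G$ has a nonzero homomorphism to $\mathbb R$.

(ii) Every closed connected manifold with zero Euler characteristic has a foliation of codimension one.

By (i), every $\rho$ is trivial when $b_1(M)=0$. When $b_1(M)>0$, there is a nontrivial $\rho$ with values in the dilations. Hence

$$
\operatorname{hol}(M)=1\iff b_1(M)=0. \tag{1}
$$

Lower bounds will come from the usual cup product argument.

**Lemma 3.3.** Let $\omega_1,\dots,\omega_j$ be closed one-forms with integer periods on a closed manifold $L$, and suppose that $\omega_1\wedge\dots\wedge\omega_j$ is not exact. Let $a_1,\dots,a_j\in\mathbb R$ be linearly independent over $\mathbb Q$. Then $L$ cannot be covered by $j$ open sets on each of which $\omega=\sum a_i\omega_i$ is exact.

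*Proof.* Suppose that $\omega$ is exact on an open set $V$. By rational independence, each $\omega_i$ has zero period on every loop in $V$, and so is exact on $V$. If such sets $V_1,\dots,V_j$ covered $L$, then $[\omega_i]$ would lift to $H^1(L,V_i;\mathbb R)$. The product of these classes would lift to $H^j(L,L;\mathbb R)=0$, a contradiction. ∎

The next lemma is a version of Reeb's turbulization.

**Lemma 3.4.** Suppose that $M$ is orientable and has an $\ell$-dimensional foliation, $1\le\ell<m$. Then it has an $\ell$-dimensional foliation that restricts, on some open set diffeomorphic to $\mathbb T^\ell\times B^{m-\ell}$, to the foliation by the tori $\mathbb T^\ell\times\{t\}$.

*Proof.* Let $q=m-\ell$. There is an open set $B^\ell\times\mathbb T^1\times B^{q-1}$ on which the given foliation is tangent to the first factor. If $q\ge2$, we find it inside a foliation chart, since $\mathbb T^1\times B^{q-1}$ embeds in $\mathbb R^q$. If $q=1$, we use the standard fact that a codimension one foliation of a closed manifold has an embedded closed transversal. It has a tubular neighbourhood whose fibres lie in leaves, and this neighbourhood is a product because $M$ is orientable.

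Embed $\mathbb T^{\ell-1}\times(-1,1)$ in $B^\ell$, with coordinates $(\theta_1,\dots,\theta_{\ell-1},s)$. Let $(\theta_\ell,w)$ be the coordinates on $\mathbb T^1\times B^{q-1}$. Choose a smooth compactly supported function $\chi(s,w)$ equal to $1$ near the origin. The vector fields

$$
\partial_{\theta_1},\ \dots,\ \partial_{\theta_{\ell-1}},\quad (1-\chi)\partial_s+\chi\,\partial_{\theta_\ell}
$$

are independent and commute. Outside a compact set they span the given foliation, so they define a new foliation of $M$. Where $\chi=1$, its leaves are the tori on which $(s,w)$ is constant. ∎

## 4 Problem formulation

We study a smooth system

$$
\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{2}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$ is a submersion. The target $\Gamma^\star$ is a compact, connected, embedded, controlled invariant submanifold without boundary. Its dimension is $m\ge1$ and its codimension is $r=n-m\ge1$. Put $Y=h(\Gamma^\star)$ and

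$$
\mathscr G_i=\operatorname{span}\{ad_f^jg:0\le j\le i\},\qquad \mathscr W=\ker\mathrm dh,\qquad \mathscr D=\operatorname{inv}(\mathscr G_{r-2}+\mathscr W).
$$

Here $\operatorname{inv}$ is the involutive closure and $\mathscr G_{-1}=0$.

A smooth function $\lambda$ is a *transverse output at* $x\in\Gamma^\star$ if it vanishes on $\Gamma^\star$ near $x$ and has relative degree $r$ at $x$. By [9, Section 4.1], the second condition means that $\lambda$ is a first integral of $\mathscr G_{r-2}$ near $x$ and

$$
L_gL_f^{r-1}\lambda(x)=(-1)^{r-1}\mathrm d\lambda_x\big(ad_f^{r-1}g\big)\ne0. \tag{3}
$$

We call $\lambda$ *positive* if the number (3) is positive. We call it *observable at* $x$ if $\lambda=\tilde\lambda\circ h$ near $x$ for some smooth $\tilde\lambda$. A transverse output is observable at $x$ exactly when it is a first integral of $\mathscr D$ near $x$.

**Theorem 4.1 ([10, Theorems 5.1 and 5.3]).** Suppose that $\mathscr D$ is nonsingular near $x_0\in\Gamma^\star$. An observable transverse output at $x_0$ exists if and only if, for all $x\in\Gamma^\star$ near $x_0$,

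(a) $T_x\Gamma^\star\oplus\mathscr G_{r-1}(x)=T_x\mathbb R^n$,

(b) $T_x\Gamma^\star+\mathscr D(x)=T_x\Gamma^\star+\mathscr G_{r-2}(x)$.

**Assumption 1.** The distribution $\mathscr D$ is nonsingular near $\Gamma^\star$, and (a) and (b) hold at every point of $\Gamma^\star$.

**Assumption 2.** For every $y\in Y$, the fibre $\Gamma^\star\cap h^{-1}(y)$ is connected.

Assumption 2 holds, in particular, when $h$ is injective on $\Gamma^\star$. It excludes an obstruction unrelated to the topology of $\Gamma^\star$. If $Y$ is a plane curve with a transverse self-crossing, for example, no function with nonzero differential vanishes on both branches.

We call (2), together with $\Gamma^\star$, *admissible* if both assumptions hold. For an admissible system, let $k=n-\dim\mathscr D$. The space in (b) has dimension $n-1$, so

$$
\mathscr F=T\Gamma^\star\cap\mathscr D\quad\text{defines a foliation of }\Gamma^\star\text{ of dimension }m+1-k. \tag{4}
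$$

Since also $\mathscr W\subseteq\mathscr D$, we have $1\le k\le\min\{m+1,p\}$.

**Definition 4.2.** A *patch* is an open set $O\subseteq\mathbb R^p$, not necessarily connected, together with a function $\tilde\lambda\in C^\infty(O)$ such that $\tilde\lambda\circ h$ is a transverse output at every point of $\Gamma^\star\cap h^{-1}(O)$.

Patches are subsets of the measurement space, so a valid patch can be selected from $y$ alone.

**Covering Problem.** Find the least number $N$ of patches that cover $Y$.

The global problem of [10], called GTFLPI, asks for a diffeomorphism $(\eta,\xi)$ from a neighbourhood of $\Gamma^\star$ onto an open subset of $\Gamma^\star\times\mathbb R^r$ with three properties. The map $\xi$ vanishes on $\Gamma^\star$, its first component is a function of $y$, and

$$
\dot\eta=f_0(\eta,\xi),\qquad \dot\xi_i=\xi_{i+1}\ \ (i<r),\qquad \dot\xi_r=a_1(\eta,\xi)+a_2(\eta,\xi)u,\quad a_2\ne0. \tag{5}
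$$

*GTFLPI is solvable if and only if $N=1$.* Indeed, a solution provides the patch defined by $\xi_1$. Conversely, given one patch covering $Y$, put $\xi_i=L_f^{i-1}(\tilde\lambda\circ h)$. These functions are independent along $\Gamma^\star$, and they vanish there by controlled invariance. Define $\eta(x)$ by following $g$ from $x$ to the hypersurface $\{\xi_r=0\}$ and then applying a tubular retraction onto $\Gamma^\star$. Then $(\eta,\xi)$ is a diffeomorphism near $\Gamma^\star$ and $L_g\eta=0$, which gives (5).

## 5 Main results

**Theorem 5.1.** Every admissible system satisfies

$$
N\le\min\{m+1,p\}-k+1 .
$$

For all $m\geq 1$ and $1\le k\le m+1\le p$, equality holds for some admissible system with $\Gamma^\star\simeq\mathbb T^m$.

**Theorem 5.2.** A closed connected manifold $M$ of positive dimension is the target of an admissible system if and only if it is stably parallelizable. For such an $M$ the following hold.

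(i) Among admissible systems with $\Gamma^\star\simeq M$ and $h$ injective on $\Gamma^\star$, the largest value of $N$ is

$$
\max\{\operatorname{fol}(M)+1,\ \operatorname{hol}(M)\}. \tag{6}
$$

(ii) The value (6) is attained by a system with $p=n-1$ whose state equation has the form (5) on a neighbourhood of all of $\Gamma^\star$.

(iii) If $b_1(M)=0$, the largest value of $N$ among all admissible systems with $\Gamma^\star\simeq M$ is $\operatorname{fol}(M)+1$.

We prove the upper bounds in Sections 5.1–5.3, where the system is assumed admissible. Section 5.4 constructs the extremal systems.

### 5.1 Passing to the measurement space

Let $x\in\Gamma^\star$. A germ at $h(x)$ of a submersion $\pi=(\pi_1,\dots,\pi_k)$ into $\mathbb R^k$ is *adapted at* $x$ if $\ker\mathrm d(\pi\circ h)=\mathscr D$ near $x$ and $\pi_1\circ h$ is a positive transverse output at $x$. In that case, by (4),

$$
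\pi\circ h|_{\Gamma^\star}\ \text{ is, near }x,\text{ a submersion into the hyperplane }\{t_1=0\}\subset\mathbb R^k. \tag{7}
$$

An *adapted chart* is a submersion $\pi:O\to\mathbb R^k$ that is adapted at every point of $\Gamma^\star\cap h^{-1}(O)$. In particular, $(O,\pi_1)$ is a patch.

**Lemma 5.3.** Every $y\in Y$ lies in an adapted chart. If $\pi$ is adapted at $x$, the germs adapted at $x$ are exactly the germs $\Theta\circ\pi$, where $\Theta$ is a local diffeomorphism with $\Theta_1(t)=\mu(t)t_1$ for a smooth $\mu>0$.

*Proof.* Take a positive observable transverse output at $x$. By the Frobenius theorem it extends to a list of $k$ independent first integrals of $\mathscr D$. These factor locally through $h$, because $\mathscr W\subseteq\mathscr D$. So the set $\mathcal A(x)$ of germs adapted at $x$ is nonempty.

Let $\pi,\pi'\in\mathcal A(x)$. The submersions $\pi\circ h$ and $\pi'\circ h$ have the same kernel, and $h$ is open. Hence $\pi'=\Theta\circ\pi$ for a local diffeomorphism $\Theta$. By (7), $\Theta_1$ vanishes on $\{t_1=0\}$. Thus $\Theta_1=\mu t_1$, and $\mu>0$ by (3). Conversely, every such $\Theta\circ\pi$ is adapted at $x$.

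This description depends only on $\pi$. Therefore, as $x$ ranges over the fibre $F=\Gamma^\star\cap h^{-1}(y)$, any two of the sets $\mathcal A(x)$ are equal or disjoint. Being adapted is an open condition on $x$, so $\mathcal A(x)$ is locally constant on $F$. By Assumption 2 it is constant.

A representative $\pi$ of one of its elements is thus adapted on a neighbourhood of $F$ in $\Gamma^\star$. By compactness, this neighbourhood contains $\Gamma^\star\cap h^{-1}(O)$ for a small open set $O\ni y$. ∎

**Lemma 5.4.** Let $V\subseteq\Gamma^\star$ be open and a union of fibres of $h|_{\Gamma^\star}$. Suppose that a germ $\lambda_x$ of an observable transverse output is given at each $x\in V$, and that these germs are locally represented by a single function. Then $h(V)$ lies in one patch.

*Proof.* Write $\lambda_x=\tilde\lambda_x\circ h$, where $\tilde\lambda_x$ is a uniquely determined germ at $h(x)$. This germ is locally constant along each fibre, so it depends only on $y=h(x)$.

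A representative of it induces $\lambda_{x'}$ for all $x'\in V$ near the fibre. By compactness, this includes all $x'\in V$ with $h(x')$ near $y$. The germs therefore form a continuous section over $h(V)$ of the sheaf of smooth functions on $\mathbb R^p$.

A section of a sheaf over a subset of a metrizable space extends to an open neighbourhood of that subset [7, II.3.3]. Removing the compact set $h(\Gamma^\star\setminus V)$ from this neighbourhood gives the patch. ∎

### 5.2 The upper bound

Fix finitely many adapted charts $(O_\alpha,\pi^\alpha)$ that cover $Y$. Call a compact set $K\subseteq Y$ *thin* if, for all $\alpha$ and $t$, the projection of $K\cap(\pi^\alpha)^{-1}(t)$ onto each coordinate axis of $\mathbb R^p$ has measure zero.

An ordinary partition of unity generally destroys the relative degree. Near a thin set, the cutoff functions can themselves be chosen as first integrals.

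**Lemma 5.5.** Every thin set lies in one patch.

*Proof.* Let $y\in K\cap O_\alpha$ and $t=\pi^\alpha(y)$. By thinness there is a compact coordinate box $B\subset O_\alpha$, with $y$ in its interior, whose boundary misses $K\cap(\pi^\alpha)^{-1}(t)$. The compact set $\pi^\alpha(K\cap\partial B)$ does not contain $t$. Choose a smooth $\varphi\ge0$ on $\mathbb R^k$ that vanishes near this set and has $\varphi(t)>0$.

Let $\beta$ equal $\varphi\circ\pi^\alpha$ on $B$ and zero elsewhere. Near each point of $K$, the function $\beta$ either vanishes identically or agrees with $\varphi\circ\pi^\alpha$. Also $\beta(y)>0$.

Choose finitely many such functions $\beta_i$, with charts $\alpha_i$, whose sum is positive on $K$. On a small neighbourhood $O$ of $K$, put

$$
\tilde\lambda=\sum_i\beta_i\,\pi_1^{\alpha_i}.
$$

Near each $x\in\Gamma^\star\cap h^{-1}(O)$, the function $\tilde\lambda\circ h$ is a smooth first integral of $\mathscr D$ that vanishes on $\Gamma^\star$. Its differential at $x$ is $\sum_i\beta_i(h(x))\,\mathrm d(\pi_1^{\alpha_i}\circ h)_x$. Hence the number (3) is positive. ∎

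*Proof of the inequality in Theorem 5.1.* Put $\nu=\min\{m+1,p\}-k$. There is a countable family of smooth maps

$$
H:P\times T\to\mathbb R^p,\qquad P\subseteq\mathbb R^\nu,\quad T\subseteq\mathbb R^{k-1}\ \text{ open},
$$

such that each set $Y\cap(\pi^\alpha)^{-1}(t)$ is covered by countably many sets $H(P\times\{\tau\})$. If $\nu=m+1-k$, apply the local normal form of a submersion to (7) and compose with $h$. If $\nu=p-k$, apply it to $\pi^\alpha:\{\pi^\alpha_1=0\}\to\{t_1=0\}$.

When $\nu=0$, it follows that $Y$ is thin, and Lemma 5.5 gives $N=1$. Assume now that $\nu\ge1$. We cut $Y$ along $\nu$ generic grids.

Let $Y^+\subset\bigcup O_\alpha$ be a compact neighbourhood of $Y$. Choose $\varepsilon>0$ so that every subset of $Y^+$ of diameter at most $3\varepsilon\sqrt p$ lies in some $O_\alpha$. Let $Q$ be the vector space of $\nu\times p$ arrays $\Phi=(\Phi_{jl})$ of polynomials on $\mathbb R^p$ of degree at most $k$. For $\Phi\in Q$, define

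$$
Z_j=\{y:\Phi_{jl}(y)\in\varepsilon\mathbb Z\text{ for some }l\},\qquad K=Y\cap Z_1\cap\dots\cap Z_\nu .
$$

We claim that $K$ is thin for almost every $\Phi$. Fix a map $H$ and a coordinate index $l_0$. Fix also indices $l(i,j)$ and integers $c_{ij}$, for $1\le i\le k$ and $1\le j\le\nu$. Let $\mathcal M$ be the set of $(z_1,\dots,z_k,\tau,\Phi)\in P^k\times T\times Q$ such that the points $y^i=H(z_i,\tau)$ are distinct and

$$
\Phi_{j,l(i,j)}(y^i)=\varepsilon c_{ij}\qquad\text{for all }i,j.
$$

Polynomials of degree at most $k$ take arbitrary values at $k$ distinct points. These $k\nu$ equations therefore have independent differentials, and $\mathcal M$ is a manifold of dimension $\dim Q+k-1$. Its image under

$$
(z_1,\dots,z_k,\tau,\Phi)\mapsto(\Phi,y^1_{l_0},\dots,y^k_{l_0})\in Q\times\mathbb R^k
$$

has measure zero. There are countably many choices of $H$, $l_0$, $l(i,j)$ and $c_{ij}$. By Fubini's theorem, for almost every $\Phi$, the slice at $\Phi$ of the union of all these images is a null subset of $\mathbb R^k$.

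Fix such a $\Phi$, and any $H$, $\tau$ and $l_0$. Let $E$ be the $l_0$-th projection of $K\cap H(P\times\{\tau\})$. It is a countable union of compact sets. Every $k$-tuple of distinct elements of $E$ belongs to the null slice. Hence $E^k$ has measure zero, and so does $E$. This proves the claim.

Choose $\Phi$ so that $K$ is thin and $|\Phi_{jl}(y)-y_l|<\varepsilon$ on $Y^+$ for all $j,l$. For fixed $j$, the open cells

$$
\{y\in\operatorname{int}Y^+:\ \varepsilon c_l<\Phi_{jl}(y)<\varepsilon(c_l+1)\text{ for all }l\},\qquad c\in\mathbb Z^p,
$$

are disjoint, and each lies in an adapted chart. On each cell use the first component of such a chart. This gives one patch containing $Y\setminus Z_j$. These $\nu$ patches, together with the patch around $K$ from Lemma 5.5, cover $Y$. ∎

### 5.3 Holonomy

Suppose that $k=1$. By Lemma 5.3, $\mathsf G$ acts freely and transitively, by composition, on the germs of positive observable transverse outputs at any $x\in\Gamma^\star$. With the sheaf topology, these germs form a principal $\mathsf G$-covering of $\Gamma^\star$. Its monodromy

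$$
\rho:\pi_1(\Gamma^\star)\to\mathsf G
$$

is the holonomy of $\mathscr D$ along loops in $\Gamma^\star$.

**Proposition 5.6.** Let the system be admissible with $k=1$. Then $N\ge\operatorname{gen}(\rho)$, with equality if $h$ is injective on $\Gamma^\star$. With or without injectivity, $N=1$ if and only if $\rho$ is trivial.

*Proof.* Given a patch, multiply $\tilde\lambda\circ h$ by the locally constant sign of (3). The result is a section of the covering over $\Gamma^\star\cap h^{-1}(O)$. This proves the inequality.

Conversely, by Lemma 5.4, a section over an open union of fibres yields a patch. The set $\Gamma^\star$ is always such a union. If $h$ is injective on $\Gamma^\star$, then so is every open subset. ∎

### 5.4 Extremal systems

The next lemma produces any prescribed foliation by changing only the output of a fixed plant.

**Lemma 5.7.** Let a closed connected $m$-manifold $M$ be embedded with trivial normal bundle in $\mathbb R^p$, where $p>m\geq1$. Let $\mathscr E$ be a foliation of a neighbourhood of $M\times\{0\}$ in $M\times\mathbb R$ that is tangent to $M\times\{0\}$. Denote points of $M\times\mathbb R$ by $(\eta,\xi_1)$. Then there is an admissible system with $n=p+1$ and $\Gamma^\star\simeq M$ such that:

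- its state equation has the form (5) near $\Gamma^\star$;
- $h$ embeds $\Gamma^\star$, and $k=\operatorname{codim}\mathscr E$;
- its observable transverse outputs are, locally, exactly the first integrals $\lambda(\eta,\xi_1)$ of $\mathscr E$ with $\lambda(\eta,0)=0$ and $\partial_{\xi_1}\lambda(\eta,0)\ne0$.

*Proof.* Put $r=p+1-m\ge2$. Use coordinates $(\eta,\xi_1,\dots,\xi_{r-1})$ on a tubular neighbourhood of $M$ in $\mathbb R^p$, and let $\xi_r$ be the last coordinate of $\mathbb R^n=\mathbb R^p\times\mathbb R$. Let $\Gamma^\star=\{\xi=0\}$. Choose smooth vector fields on $\mathbb R^n$ which, near $\Gamma^\star$, are

$$
f=\sum_{i<r}\xi_{i+1}\partial_{\xi_i},\qquad g=\partial_{\xi_r}.
$$

There we have $\mathscr G_{r-2}=\operatorname{span}\{\partial_{\xi_2},\dots,\partial_{\xi_r}\}$.

Choose vector fields $X_0,\dots,X_J$ that span $\mathscr E$ near $M\times\{0\}$. Regard them as fields on the tubular neighbourhood that do not depend on $\xi_2,\dots,\xi_{r-1}$. Cut them off away from $M$, so that they have compact support in $\mathbb R^p$. The field

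$$
v=\partial_{\xi_r}+\sum_{j=0}^J\xi_r^{\,j}X_j
$$

is complete on $\mathbb R^n$. Let $h(x)\in\mathbb R^p$ be the point where its orbit through $x$ meets $\{\xi_r=0\}$. Then $h$ is a submersion, $\mathscr W=\operatorname{span}\{v\}$, and $h$ restricts to the given embedding of $M$.

Repeated brackets of $v$ with $\partial_{\xi_r}$ differentiate it in $\xi_r$. Starting from the $J$-th derivative, we find that $X_J,X_{J-1},\dots,X_0$ all lie in $\mathscr D$. Near $\Gamma^\star$, the distribution $\mathscr E\oplus\mathscr G_{r-2}$ is involutive and contains $v$. Hence $\mathscr D=\mathscr E\oplus\mathscr G_{r-2}$ there.

Condition (a) is clear, and (b) holds because $\mathscr E$ is tangent to $M\times\{0\}$. The first integrals of $\mathscr D$ are locally those of $\mathscr E$, and for them the number (3) equals $\partial_{\xi_1}\lambda(\eta,0)$. ∎

*Proof of Theorem 5.2.* By (a), the fields $g,\dots,ad_f^{r-1}g$ trivialize the normal bundle of $\Gamma^\star$. So $M$ must be stably parallelizable. The converse follows from Lemma 5.7, applied to the foliation by the level sets of $\xi_1$.

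*Upper bounds.* If $k\ge2$, then (4) gives $m+1-k\le\operatorname{fol}(M)$. The inequality of Theorem 5.1 then gives $N\le\operatorname{fol}(M)+1$.

Let $k=1$. If $h$ is injective on $\Gamma^\star$, then $N=\operatorname{gen}(\rho)\le\operatorname{hol}(M)$ by Proposition 5.6. If $b_1(M)=0$, then $\rho$ is trivial by Theorem 3.2(i), and $N=1$ even without injectivity.

*A system with $N=\operatorname{hol}(M)$.* We use Haefliger's realization of a cocycle of germs [8]. Take $\rho$ of maximal genus. Describe its covering by locally constant transition functions $\gamma_{ji}$ on a finite open cover $\{V_i\}$ of $M$, with $\gamma_{lj}\circ\gamma_{ji}=\gamma_{li}$. With a subordinate partition of unity $\{\chi_j\}$, put

$$
s_i(\eta,t)=\sum_j\chi_j(\eta)\gamma_{ji}(t),\qquad \eta\in V_i .
$$

We have $s_i(\eta,0)=0$ and $\partial_ts_i(\eta,0)>0$. The equation $s_i(\eta,\lambda_i)=\xi_1$ therefore defines a function $\lambda_i(\eta,\xi_1)$ near $V_i\times\{0\}$.

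Since $s_i(\eta,t)=s_j(\eta,\gamma_{ji}(t))$, we get $\lambda_j=\gamma_{ji}\circ\lambda_i$ as germs along the overlaps. The kernels of the $\mathrm d\lambda_i$ thus define a codimension one foliation $\mathscr E$ near $M\times\{0\}$. The system given by Lemma 5.7 has monodromy $\rho$. By Proposition 5.6, it has $N=\operatorname{hol}(M)$.

*A system with $N=\operatorname{fol}(M)+1$.* Let $\ell=\operatorname{fol}(M)$. If $\ell=0$, use the previous construction with trivial $\rho$. Otherwise take the foliation of Lemma 3.4, with coordinates $(\theta,t)$ on $\mathbb T^\ell\times B^{m-\ell}$. Choose rationally independent $a_1,\dots,a_\ell$ and a smooth compactly supported $\varphi(t)$ with $\varphi(0)=1$.

Over this open set, let $\mathscr E$ be spanned by the commuting fields

$$
\partial_{\theta_i}+a_i\varphi(t)\,\xi_1\partial_{\xi_1},\qquad i=1,\dots,\ell. \tag{8}
$$

Elsewhere, let $\mathscr E$ be the foliation of $M$ copied onto each level set of $\xi_1$. The two definitions agree where $\varphi=0$. Apply Lemma 5.7.

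Let $\lambda=\tilde\lambda\circ h$ come from a patch, and let $V$ be the open part of the torus $\mathbb T^\ell\times\{0\}$ that lies over this patch. The function $\mu=\partial_{\xi_1}\lambda$ does not vanish on $V$. The fields (8) annihilate $\lambda$, and differentiating these equations in $\xi_1$ gives $\partial_{\theta_i}\mu=-a_i\mu$ on $V$. Hence

$$
\sum_i a_i\,\mathrm d\theta_i=-\mathrm d\log|\mu|\quad\text{on }V .
$$

Lemma 3.3 gives $N\ge\ell+1$. Here $k=m+1-\ell$, so the inequality of Theorem 5.1 gives equality.

Both systems come from Lemma 5.7. Together with the upper bounds, they prove (i), (ii) and (iii). ∎

*Proof of sharpness in Theorem 5.1.* The torus $\mathbb T^m$ embeds as a hypersurface in $\mathbb R^{m+1}$, and hence with trivial normal bundle in $\mathbb R^p$. Let $\ell=m+1-k$. Define $\mathscr E$ on all of $\mathbb T^m\times\mathbb R$ by (8), with $\varphi\equiv1$ and $\theta_1,\dots,\theta_\ell$ the first $\ell$ angles. If $\ell\geq1$, the preceding argument gives $N\ge\ell+1$. If $\ell=0$, this inequality is trivial. ∎

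**Remark 5.8.** If $b_1(M)>0$ and injectivity is not required, the largest value of $N$ lies between (6) and $m+1$. We have not determined it in general.

### Example

The following worst cases are the same whether or not $h$ is required to be injective on $\Gamma^\star$.

| Target manifold | Largest $N$ over admissible systems |
|---|---|
| $\mathbb T^m$ | $m+1$ |
| orientable surface of positive genus | $3$ |
| $S^m$, $m\ge3$ odd | $m$ |
| $SO(3)$ | $3$ |
| $S^m$, $m$ even | $1$ |

In the first two rows there are $m$ integral one-dimensional cohomology classes with nonzero product. Take $\omega$ as in Lemma 3.3, and let $\rho(\gamma)$ be the dilation by $\exp\int_\gamma\omega$. The lemma gives $\operatorname{hol}(M)\ge m+1$, and Theorem 5.1 gives the matching upper bound.

In the next two rows $b_1=0$ and the Euler characteristic vanishes. So $\operatorname{fol}(M)=m-1$ by Theorem 3.2(ii), and Theorem 5.2(iii) applies.

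For the last row, suppose that $TS^m$ split into two subbundles of positive rank. Both would be orientable with zero Euler class, which is impossible because the Euler characteristic is $2$. Hence $\operatorname{fol}(S^m)=0$, and Theorem 5.2(iii) applies again.

## 6 Extensions and applications

### 6.1 When local solvability implies global solvability

**Corollary 6.1.** Let $M$ be a closed, connected, stably parallelizable manifold of dimension $m\ge1$. GTFLPI is solvable for every admissible system with $\Gamma^\star\simeq M$ if and only if $b_1(M)=0$ and $M$ has no foliation of dimension strictly between $0$ and $m$.

*Proof.* Sufficiency is Theorem 5.2(iii). Necessity follows from Theorem 5.2(i) and (1). ∎

By Theorem 3.2(ii), no manifold of odd dimension has this property. In dimensions one to three, only $S^2$ has it. Tori, which are the compact targets allowed in [10, Proposition 6.1], attain the largest possible value of $N$.

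**Remark 6.2.** The extremal systems on odd spheres of dimension $m\ge3$ cannot be real analytic. If $f$, $g$, $h$ and $\Gamma^\star$ are analytic, then so is $\mathscr F$. A closed simply connected manifold has no analytic codimension one foliation [8], so $k\ne2$. If $k=1$, then $N=1$. If $k\ge3$, then $N\le m-1$ by Theorem 5.1.

### 6.2 Closed curves

**Corollary 6.3.** Let the system be admissible and let $\Gamma^\star$ be a closed curve, so that $k\in\{1,2\}$. If $k=2$, then $N=1$. If $k=1$, then $N=1$ when the holonomy of $\mathscr D$ around the curve is the identity germ, and $N=2$ otherwise.

*Proof.* Apply Theorem 5.1 and Proposition 5.6. ∎

No test on the derivatives of $f$, $g$ and $h$ along $\Gamma^\star$ can separate the last two cases. To see this, apply Lemma 5.7 with $M=\mathbb T^1$ and $J=0$, first to $X_0=\partial_\theta$ and then to $X_0=\partial_\theta+e^{-1/\xi_1^2}\partial_{\xi_1}$. The two systems agree to infinite order along $\Gamma^\star$. The first has trivial holonomy, while the holonomy of the second moves every small $\xi_1\ne0$.

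### 6.3 What one function can still do

The obstruction counted by $N$ comes from the requirement of an exact relative degree. The zero dynamics can always be assigned by one function of the measurements.

**Proposition 6.4.** For every admissible system there is a smooth function $\sigma=\tilde\sigma\circ h$, defined near $\Gamma^\star$, with the following properties.

(i) It vanishes on $\Gamma^\star$, and every trajectory near $\Gamma^\star$ along which $\sigma\equiv0$ lies in $\Gamma^\star$.

(ii) The restriction of $\mathrm d\sigma/\sigma$ to $\mathscr D$ extends smoothly across $\{\sigma=0\}$. GTFLPI is solvable if and only if this restriction equals $\mathrm d\beta|_{\mathscr D}$ near $\Gamma^\star$ for some smooth function $\beta$.

*Proof.* Let $\tilde\sigma=\sum_\alpha\chi_\alpha\pi_1^\alpha$, where $\{\chi_\alpha\}$ is a partition of unity subordinate to the adapted charts. By Lemma 5.3, near each point of $\Gamma^\star$ we have $\sigma=\mu\lambda$, with $\mu>0$ smooth and $\lambda$ an observable transverse output.

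Put $\sigma_i=L_f^{i-1}\sigma$. By the Leibniz rule, $\sigma_1,\dots,\sigma_i$ generate the same local ideal as $\lambda,\dots,L_f^{i-1}\lambda$. Hence $\sigma_1=\dots=\sigma_r=0$ defines $\Gamma^\star$ in a neighbourhood of it. For $i<r$, it also follows that $L_g\sigma_i$ lies in the ideal of $\sigma_1,\dots,\sigma_i$. Since $\dot\sigma_i=\sigma_{i+1}+uL_g\sigma_i$, induction on $i$ proves (i).

On $\mathscr D$ we have $\mathrm d\sigma/\sigma=\mathrm d\log\mu$, which is smooth. If this equals $\mathrm d\beta|_{\mathscr D}$, then $e^{-\beta}\sigma$ is a first integral of $\mathscr D$ and a transverse output at every point of $\Gamma^\star$. Lemma 5.4 then gives $N=1$. Conversely, suppose that $\lambda$ comes from a patch covering $Y$. By Lemma 5.3, $\sigma/\lambda$ is smooth and nonvanishing near $\Gamma^\star$, and we may take $\beta=\log|\sigma/\lambda|$. ∎

## 7 Conclusions

We counted the observable transverse outputs needed to cover a compact target set, assuming the local conditions of [10] and connected output fibres on the set. The count never exceeds the number of measurements, or the dimension of the set plus one. For outputs that are injective on the set, its worst case is determined by the foliations of the set and by the holonomy representations of its fundamental group. Losing a single measurement is enough to reach that worst case. Noncompact targets, multi-input systems and the case described in Remark 5.8 remain open.
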